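\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={17.5cm,25cm},centering]{geometry}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hh}{\hat{H}}
\newcommand{\Hnsb}{\hat{H}_{\mathrm{NSB}}}
\newcommand{\Hlad}{\hat{H}_{\mathrm{lad}}}
\newcommand{\ph}{\hat{p}}
\newcommand\inner[2]{\langle{#1},{#2}\rangle}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A rate-optimal prior for entropy estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
We determine the worst-case risk of Bayesian entropy estimation with a hyperprior on the Dirichlet concentration. On $K$ symbols, the Nemenman--Shafee--Bialek estimator needs order $K\log K$ samples, and no hyperprior brings this below order $K$. We then give one explicit prior whose posterior mean attains the minimax rate, hence needs only order $K/\log K$ samples, and can be approximated in polynomial time.
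\end{abstract}

\section{Basic definitions}
The entropy $H(p)\triangleq-\sum_ip_i\log p_i$ of a distribution on $K$ symbols can be learnt from about $K/\log K$ independent draws, and not from substantially fewer~\cite{vv}. We therefore assume throughout that $K\geq2$ and that the sample $X=(X_1,\dots,X_n)$ has size $n\geq K/\log K$. This implies $n\geq3$ and $K\leq n^2$. We write $N_i$ for the count of symbol $i$, $\ph\triangleq N/n$ for the empirical distribution, and $D$ for the number of distinct symbols observed. The letters $c,C$ denote positive absolute constants, which may change between occurrences, and $\asymp$ denotes equality up to such constants.

The risk of an estimator is $R(\Hh)\triangleq\sup_p\|\Hh(X)-H(p)\|_2$, where $p$ ranges over the distributions on $K$ symbols and $\|.\|_2$ is the root mean square under $p$. The minimax risk is known (Theorem~1 in~\cite{wy}; see also~\cite{jvhw}), and so is the behaviour of the plug-in estimator~\cite{jvhw-mle}:
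\begin{equation}
\label{eqn:known}
\inf_{\Hh}R(\Hh)\asymp\frac{K}{n\log K}+\frac{\log K}{\sqrt n}
\hspace{2cm}
R(H(\ph))\leq C\left(\frac Kn+\frac{\log K}{\sqrt n}\right)
\end{equation}
Applied work often uses posterior means instead. The usual ones start from the symmetric Dirichlet prior, for which Wolpert and Wolf~\cite{ww} obtained a closed form in terms of the digamma function $\psi$.
\begin{definition}
Under the symmetric Dirichlet prior with parameter $\beta>0$, the probability of a sample $x$ and the posterior mean of the entropy are
\[
L_x(\beta)\triangleq\frac{\Gamma(K\beta)}{\Gamma(n+K\beta)}\prod_i\frac{\Gamma(N_i+\beta)}{\Gamma(\beta)}
\hspace{1.2cm}
\Hh_\beta(x)\triangleq\psi(n+K\beta+1)-\frac{\sum_iF(N_i+\beta)}{n+K\beta}
\]
where $F(y)\triangleq y\psi(y+1)$. The second formula also defines $\Hh_0$. For a hyperprior $\nu$, i.e.\ a distribution of $\beta$ on $(0,\infty)$, the estimator $\Hh_\nu(x)$ is the mean of $\Hh_\beta(x)$ under the posterior, which is proportional to $L_x(\beta)\nu(\mathrm{d}\beta)$. The NSB estimator $\Hnsb$ is obtained when $\nu$ has density $\xi'/\log K$, where $\xi(\beta)\triangleq\psi(K\beta+1)-\psi(\beta+1)$.
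\end{definition}
Nemenman, Shafee and Bialek~\cite{nsb} observed that a fixed $\beta$ almost determines the entropy a priori. They proposed their hyperprior in the hope that it would work on small samples, even for distributions which are atypical for every $\beta$. Han, Jiao and Weissman~\cite{hjw} later proved that a fixed $\beta$, however tuned, needs at least order $K$ samples. Their result does not cover hyperpriors, whose small-sample behaviour has been studied through experiments and approximations (see, e.g.,~\cite{app,hrn,jvhw}). To our knowledge, three questions have remained open. What is the risk of $\Hnsb$? Can any hyperprior attain the minimax rate? Can any explicit prior attain it? On the last point, decision theory provides a least favourable prior, but only implicitly and separately for each pair $n,K$. We answer the three questions, using the following prior for the third.
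\begin{definition}
The \emph{ladder prior} generates a distribution $q$ as follows.
\begin{enumerate}
\item Draw independently an alphabet size $k\geq1$ with probability $\gamma(k)\propto\exp(-k^{3/4})$, a top level $J\geq1$ with probability $2^{-J}$, and a spacing $\tau>0$ with density $e^{-\tau}$.
\item Draw a distribution $G$ on $\{0,\dots,J\}$ from $\mathbf{Dirichlet}(1,\dots,1)$, then levels $z_1,\dots,z_k$ independently from $G$.
\item Set $q_i\triangleq e^{-\tau z_i}/Z$, where $Z\triangleq\sum_{i\leq k}e^{-\tau z_i}$.
\end{enumerate}
Let $Y$ consist of $n$ independent draws from $q$, and let $\Pi$ be the joint law of all these variables. The pattern $\phi(x)$ of a sample is the partition of $\{1,\dots,n\}$ which groups equal observations. The \emph{ladder estimator} is the posterior mean
\[
\Hlad(x)\triangleq\E_\Pi[H(q)\mid\phi(Y)=\phi(x)]
\]
\end{definition}
The prior depends on neither $n$ nor $K$. Conditioning on the pattern expresses that symbol names carry no information, as in~\cite{app}. Placing a diffuse prior on the proportions of latent states, as in step~2, is a classical device of compound decision theory~\cite{ghh}.

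\section{Study of the risk}
Our main result compares the three constructions.
\begin{theorem}
\label{thm:main}
Let $K\geq2$ and $n\geq K/\log K$.
\begin{enumerate}
\item[(i)] Every hyperprior $\nu$, even one depending on $n$ and $K$, satisfies
\[
R(\Hh_\nu)\geq c\left(\min\Big(1,\frac Kn\Big)+\frac{\log K}{\sqrt n}\right)
\]
When $n\geq K$, the infimum of $R(\Hh_\nu)$ over $\nu$ has this order.
\item[(ii)] The NSB estimator satisfies
\[
R(\Hnsb)\asymp\min\Big(1,\frac Kn\Big)\log K+\frac{\log K}{\sqrt n}
\]
\item[(iii)] The ladder estimator attains the minimax rate:
\[
R(\Hlad)\asymp\frac{K}{n\log K}+\frac{\log K}{\sqrt n}
\]
\end{enumerate}
\end{theorem}
Thus, as $K\to\infty$, the risk vanishes exactly when $n\gg K$ for the best hyperprior, when $n\gg K\log K$ for NSB, and when $n\gg K/\log K$ for the ladder prior. In the worst case, NSB needs more samples than the plug-in estimator.

Part (i) follows from Lemma~\ref{lem:any}, part (ii) from Lemmas~\ref{lem:nsb-upper} and~\ref{lem:nsb-lower}, and part (iii) from Lemma~\ref{lem:ladder}, each combined with~(\ref{eqn:known}). For the first two parts, let $u$ be the uniform distribution on the $K$ symbols and put
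\[
m\triangleq\min(n,K)\hspace{1.5cm}s\triangleq\frac{K\beta}{n}\hspace{1.5cm}q^\beta\triangleq\frac{\ph+su}{1+s}
\]
so that $q^\beta$ is the posterior mean of the distribution given $\beta$.
\begin{lemma}
\label{lem:basic}
The function $\beta\mapsto\Hh_\beta(x)$ is nondecreasing, with values in $[0,\log K]$. The differences $H(q^\beta)-\Hh_\beta$ and $H(p)-\E H(\ph)$ lie in $[0,\log(1+K/n)]$. For $y\geq0$ we have $y\psi'(y+1)\leq1$ and $|F'(y)|\leq1+\log(1+y)$.
\end{lemma}
\begin{proof}
The integral representation of $\psi'$ gives $y\psi'(y+1)=\int_0^\infty e^{-v}\frac{v/y}{e^{v/y}-1}\dd v$, which increases with $y$ and lies in $[0,1]$. Since $-1\leq\psi(y+1)\leq\log(1+y)$, the bound on $F'$ follows. With $\alpha_i\triangleq N_i+\beta$ and $A\triangleq\sum_i\alpha_i$,
\[
\frac AK\frac{\mathrm{d}\Hh_\beta}{\mathrm{d}\beta}=\Big(A\psi'(A+1)-\frac1K\sum_i\alpha_i\psi'(\alpha_i+1)\Big)+\sum_i\Big(\frac{\alpha_i}A-\frac1K\Big)\psi(\alpha_i+1)
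\]
The first term is nonnegative because $\alpha_i\leq A$, and the second by Chebyshev's sum inequality. The range of $\Hh_\beta$ is that of a mean of entropies. Finally, a random distribution $Q$ with mean $q$ satisfies
\[
0\leq H(q)-\E H(Q)=\E\,\KL(Q\|q)\leq\log\Big(1+\sum_{i:q_i>0}\frac{\mathrm{Var}\,Q_i}{q_i}\Big)
\]
by Jensen's inequality. Both the Dirichlet posterior and $\ph$ have $\mathrm{Var}\,Q_i\leq q_i/n$.
\end{proof}

\subsection{The case of an arbitrary hyperprior}
The posterior of $\beta$ moves upwards when more distinct symbols are observed. We construct samples for which an accurate estimate would require it to move downwards.
\begin{lemma}
\label{lem:any}
Every hyperprior satisfies $R(\Hh_\nu)\geq cm/n$. Moreover, $\inf_\nu R(\Hh_\nu)\leq R(H(\ph))+K/n$.
\end{lemma}
\begin{proof}
For the second claim, take a point mass at $\beta\to0$ and apply Lemma~\ref{lem:basic}.

Suppose the first claim fails. Then $nR(\Hh_\nu)=o(m)$ along some sequence of triples $(n,K,\nu)$, and all limits below are taken along it. Choose integers $d$ such that $nR(\Hh_\nu)=o(d)$ and $d=o(m)$. By~(\ref{eqn:known}), $\sqrt n\log K=o(d)$. Hence $d\to\infty$ and $h\triangleq\log(n/d)\to\infty$, and eventually $n\leq d^2\leq K^2$, so that $h\leq\log d$.

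\emph{Three samples.} Let $p^0$ be uniform on $5d$ symbols. Let $p^1$ be obtained from $p^0$ by merging $d$ disjoint pairs of symbols. Let $p^2\triangleq\frac34\delta_1+\frac14p^0$, where $\delta_1$ is the point mass at one of the $5d$ symbols. The supports have sizes $\sigma_jd$ with $(\sigma_0,\sigma_1,\sigma_2)=(5,4,5)$, and every positive probability is at least $1/(20d)$. Put $\eta_j\triangleq(\log n-H(p^j))/h$. Since $H(p^0)$ and $H(p^1)$ equal $\log d+O(1)$, while $H(p^2)\leq\frac14\log d+O(1)$, we have
\[
\eta_0\to1\hspace{1.5cm}\eta_1\to1\hspace{1.5cm}\eta_2\geq\tfrac74-o(1)
\]
If $B$ is binomial with parameters $n-1$ and $a$, then $\E\psi(B+1)=\psi(n)-\sum_{l=1}^{n-1}(1-a)^l/l$ and $\E\frac1{B+1}=\frac{1-(1-a)^n}{na}$. Also $H(p)=\sum_ip_i\sum_{l\geq1}(1-p_i)^l/l$, an expansion used in~\cite{zhang}. Since $\E F(N_i)=np_i\E\psi(B+2)$ with $a=p_i$, summing over the support gives
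\[
H(p)-\E\Hh_0=-\frac1n+\sum_i\Big(\frac{1-(1-p_i)^n}n+p_i\sum_{l\geq n}\frac{(1-p_i)^l}l\Big)
\]
The last term in the bracket lies between $0$ and $(1-p_i)^n/n$. Under $p^j$, the expected number of unseen support symbols is $\sum_i(1-p_i)^n\leq5de^{-n/(20d)}=o(d)$. The bias above is therefore $(\sigma_j+o(1))d/n$. By Lemma~\ref{lem:basic}, changing one observation changes $\Hh_0$ by $O(\log n/n)$. The Efron--Stein inequality bounds its standard deviation by $O(\log n/\sqrt n)=o(d/n)$.

The following relations thus hold in probability under $p^j$. We fix samples $x^j$ in the support of $p^j$ which satisfy them, with $x^1$ obtained from $x^0$ by the merging:
\begin{equation}
\label{eqn:typical}
D(x^j)=(\sigma_j-o(1))d\hspace{1cm}
\Hh_0(x^j)=H(p^j)-(\sigma_j+o(1))\frac dn\hspace{1cm}
\Hh_\nu(x^j)=H(p^j)+o\Big(\frac dn\Big)
\end{equation}
Let $\nu_j$ be the posterior given $x^j$, and let $e_j(\beta)\triangleq\frac nd(\Hh_\beta(x^j)-\Hh_0(x^j))$. This function is nondecreasing, and eventually $0\leq e_j\leq\frac nd\log K\leq d$. By~(\ref{eqn:typical}),
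\begin{equation}
\label{eqn:mean}
\int e_j\dd\nu_j\to\sigma_j
\end{equation}

\emph{The effect of $\beta$.} Let $b\triangleq d/(Kh)$, and take $\beta=zb$ with $z>0$ fixed. Then $\beta\to0$ and $K\beta=o(d)$. By concavity, each of the three samples has $\sum_i\log(1+N_i)\leq5d\log(1+\frac n{5d})=O(dh)$, hence
\begin{equation}
\label{eqn:small}
b\sum_i\log(1+N_i)=O(d^2/K)=o(d)
\end{equation}
With $S_\beta\triangleq\sum_iF(N_i+\beta)$,
\[
\Hh_\beta-\Hh_0=\big(\psi(n+K\beta+1)-\psi(n+1)\big)-\frac{S_\beta-S_0}{n+K\beta}+\frac{K\beta}{n+K\beta}\,\frac{S_0}n
\]
By Lemma~\ref{lem:basic}, the first term lies in $[0,K\beta/n]$, and $|S_\beta-S_0|\leq\beta(2K+\sum_i\log(1+N_i))=o(d)$. Furthermore, $S_0/n=\psi(n+1)-\Hh_0(x^j)=h\eta_j+o(1)$. Hence
\begin{equation}
\label{eqn:effect}
e_j(zb)=(1+o(1))z\eta_j
\end{equation}

\emph{Comparison of the posteriors.} For $j=0,2$, the posterior $\nu_j$ is proportional to $\rho_j\nu_1$, where $\rho_j\triangleq L_{x^j}/L_{x^1}$. We have
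\[
\frac{\mathrm{d}\log\rho_j}{\mathrm{d}\log\beta}=U_{x^j}(\beta)-U_{x^1}(\beta)
\hspace{1cm}\text{where}\hspace{1cm}
U_x(\beta)\triangleq\sum_i\sum_{0\leq l<N_i}\frac\beta{\beta+l}
\]
Now $D(x)\leq U_x(\beta)\leq D(x)+2\beta\sum_i\log(1+N_i)$. By~(\ref{eqn:typical}) and~(\ref{eqn:small}), the derivative is eventually at least $d/2$ on the whole interval $(0,8b]$. Merging symbols cannot increase $U_x$, so $\rho_0$ is also nondecreasing on all of $(0,\infty)$.

Since $e_1(3.9b)\to3.9$ and $e_1\leq d$, relation~(\ref{eqn:mean}) eventually forces $\nu_1(\beta>3.9b)\geq1/(20d)$. Along a subsequence, one of two cases holds.
\begin{itemize}
\item If $\nu_1(\beta>8b)\geq1/(40d)$, then $\nu_0(\beta\leq7b)\leq40d\,\rho_0(7b)/\rho_0(8b)\leq40d(7/8)^{d/2}\to0$. By~(\ref{eqn:effect}), $\int e_0\dd\nu_0\geq7-o(1)$.
\item If $\nu_1(3.9b<\beta\leq8b)\geq1/(40d)$, then likewise $\nu_2(\beta\leq3b)\leq40d(3/3.9)^{d/2}\to0$. By~(\ref{eqn:effect}), $\int e_2\dd\nu_2\geq\frac{21}4-o(1)$.
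\end{itemize}
Both cases contradict~(\ref{eqn:mean}), since $\sigma_0=\sigma_2=5$.
\end{proof}

\subsection{The case of the NSB hyperprior}
\begin{lemma}
\label{lem:density}
Uniformly in $K\geq2$ and $\beta>0$, we have $\xi'(\beta)\asymp\pi(\beta)$, where $\pi(\beta)\triangleq\frac1{(\beta+1/K)(\beta+1)}$.
\end{lemma}
\begin{proof}
Gauss's multiplication formula gives $\psi(K\beta+1)=\log K+\frac1K\sum_{j=1}^K\psi(\beta+j/K)$. Since $\psi''(y)=-2\sum_{l\geq0}(y+l)^{-3}$,
\[
\frac{\xi'(\beta)}2=\int_0^\infty\frac{f(a)}{(\beta+a)^3}\dd a
\]
where $f$ has period $1$ and equals $\lfloor Ka\rfloor/K$ on $[0,1)$. Put $b\triangleq\beta+1/K$. As $f$ vanishes below $1/K$ and $f(a)\leq\min(a,1)$, the integral is at most $\min(\frac1b,\frac1{2b^2})\leq2\pi(\beta)$.

Conversely, $f(a)\geq a/2$ on $[1/K,1)$. If $b\leq\frac12$, the interval $[b,2b]$ contributes at least $\frac1{54b}\geq\pi(\beta)/54$. If $b>\frac12$, the second halves of the periods contribute at least $\frac18\sum_{l\geq1}(\beta+l)^{-3}\geq\frac1{16(\beta+1)^2}\geq\pi(\beta)/48$.
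\end{proof}
Let $r(y)\triangleq\log y-\psi(y)$. We use the standard bounds $\frac1{2y}\leq r(y)\leq\frac1y$ and $0\leq-r'(y)\leq\frac1{y^2}$. Differentiating $\ell\triangleq\log L_x$ and substituting $\psi=\log-r$ gives
\begin{equation}
\label{eqn:score}
\ell'(\beta)=-K\,\KL(u\|q^\beta)+\sum_i\big(r(\beta)-r(\beta+N_i)\big)-K\big(r(K\beta)-r(K\beta+n)\big)
\end{equation}
\begin{lemma}
\label{lem:nsb-upper}
Every sample satisfies $|\Hnsb-H(\ph)|\leq C\frac mn\log K$.
\end{lemma}
\begin{proof}
Both estimates lie in $[0,\log K]$, so it suffices to prove the bound with $K$ in place of $m$. Write $q=q^\beta$ and $I\triangleq\sum_i(q_i-u_i)\log(q_i/u_i)$. By concavity of $H$, and since $\ph-q=s(q-u)$,
\[
0\leq H(q)-H(\ph)=\KL(\ph\|q)+sI
\]
We have $q_i\geq\frac s{1+s}\max(q_i,u_i)$, and $(a-b)^2/\max(a,b)\leq(a-b)\log(a/b)$ for $a,b>0$. Hence
\[
\KL(\ph\|q)\leq s^2\sum_i\frac{(q_i-u_i)^2}{q_i}\leq s(1+s)I
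\]
The ratio $(y-1)\log y/(y-1-\log y)$ tends to $1$ at $0$, tends to $2$ at $1$, and is equivalent to $\log y$ at infinity. It is therefore at most $C\log K$ on $(0,K]$. Taking $y=Kq_i$ gives $I\leq C\log K\cdot\KL(u\|q)$. With Lemma~\ref{lem:basic},
\[
|\Hh_\beta-H(\ph)|\leq\frac Kn+C\log K\cdot\Phi(\beta)
\hspace{1cm}\text{where}\hspace{1cm}\Phi(\beta)\triangleq s(1+s)\KL(u\|q^\beta)
\]
In~(\ref{eqn:score}), the middle sum is at most $\min(K/\beta,n/\beta^2)$, and the last bracket is nonnegative. Multiplying by $w(\beta)\triangleq s(1+s)/K=\beta/n+K\beta^2/n^2$ yields $\Phi\leq2K/n-w\ell'$.

Next, $(\beta\pi)'\leq\pi$ and $(\beta^2\pi)'=(\frac\beta{K\beta+1}+\frac\beta{\beta+1})\pi\leq2\pi$, so $(w\pi)'\leq3K\pi/n$. Integrate by parts on $(0,B]$. The boundary term vanishes at $0$ and is nonpositive at $B$, hence
\[
\int_0^B\Phi L_x\pi\dd\beta\leq\frac{2K}n\int_0^BL_x\pi\dd\beta+\int_0^B(w\pi)'L_x\dd\beta\leq\frac{5K}n\int_0^BL_x\pi\dd\beta
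\]
Let $B\to\infty$. Since $\Phi\geq0$, Lemma~\ref{lem:density} shows that its mean under the NSB posterior is at most $CK/n$.
\end{proof}
\begin{lemma}
\label{lem:nsb-lower}
$R(\Hnsb)\geq c\frac mn\log K$.
\end{lemma}
\begin{proof}
For bounded $K$ this follows from~(\ref{eqn:known}). Assume that $K$ is large, hence so is $m\geq K/\log K$. Take $p\triangleq\frac12\delta_1+\frac12u$, and put
\[
\lambda\triangleq\frac nK\hspace{1.5cm}\mu\triangleq\frac mK=\min(1,\lambda)\hspace{1.5cm}W\triangleq\sum_i\frac{2\lambda}{\mu(N_i+1)}
\]
Since $\E\frac1{N_i+1}\leq\min(1,2/\lambda)$, we have $\E W\leq4K$. Also $\E D\geq K(1-e^{-\lambda/2})\geq m/3$, and $\mathrm{Var}\,D\leq\E D$ because the events $\{N_i>0\}$ are negatively correlated. By the inequalities of Markov and Chebyshev, the event
\[
N_1\geq n/3\hspace{1.5cm}D\geq m/4\hspace{1.5cm}W\leq40K
\]
has probability at least $\frac12$. Consider a sample in this event.

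For $\beta\leq\mu/4$, we have $\frac1{Kq_i^\beta}=\frac{\lambda+\beta}{N_i+\beta}\leq\frac\mu\beta\cdot\frac{2\lambda}{\mu(N_i+1)}$, hence $K\,\KL(u\|q^\beta)\leq K\log(\mu/\beta)+W$. Each observed symbol contributes at least $\frac1{2\beta}-1\geq\frac1{4\beta}$ to the middle sum of~(\ref{eqn:score}), and $Kr(K\beta)\leq1/\beta$. Therefore
\[
\beta\ell'(\beta)\geq\frac m{16}-1-m\frac\beta\mu\Big(\log\frac\mu\beta+40\Big)\geq\frac m{20}
\hspace{1cm}\text{for }\beta\leq4\kappa\mu
\]
where $\kappa$ is a small absolute constant. By Lemma~\ref{lem:density}, the interval $[2\kappa\mu,4\kappa\mu]$ has prior mass at least $c/\log K$. The posterior mass of $(0,\kappa\mu]$ is thus at most $C2^{-m/20}\log K\leq\frac12$.

For $\beta>\kappa\mu$ we have $\frac s{1+s}\geq\frac{\kappa m}{2n}$. By concavity, $H(q^\beta)\geq H(\ph)+\frac s{1+s}(\log K-H(\ph))$, and on our event $H(\ph)\leq\log2+\frac23\log K\leq\frac34\log K$. The posterior mean of $H(q^\beta)-H(\ph)$ is therefore at least $\frac{\kappa m}{16n}\log K$ on the event, and it is always nonnegative. Lemma~\ref{lem:basic} gives
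\[
\E\Hnsb-H(p)\geq\frac{\kappa m}{32n}\log K-2\log\Big(1+\frac Kn\Big)
\]
The last logarithm is at most $m/n$ if $n\geq K$. Otherwise it is at most $\log(1+\log K)$, and $m/n=1$. In both cases it is negligible compared with the first term.
\end{proof}

\subsection{The case of the ladder prior}
Write $\Lambda_q(y)\triangleq-\sum_{t\leq n}\log q_{y_t}$ for the log loss of $q$ on a sample $y$, and put
\[
M\triangleq K+n^{4/9}\log^3n
\]
We combine a lower bound on prior mass with an exponentially concentrated statistic. This is the scheme of posterior contraction theory~\cite{ggv} and of the analysis of profile maximum likelihood~\cite{ados,hs}. Applied directly to the entropy, it stops at accuracy about $n^{-1/3}$, as in~\cite{hs}, which does not suffice for~(\ref{eqn:known}). We apply it to the log loss instead, and return to the entropy through an exact identity.

The identity holds because varying $\tau$ moves $q$ in the least favourable direction for the entropy. The usefulness of such a direction in a prior is known in semiparametric Bayesian theory~\cite{cr,rv}.
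\begin{lemma}
\label{lem:identity}
$n\Hlad(x)=\E_\Pi[\Lambda_q(Y)+\tau-1\mid\phi(Y)=\phi(x)]$.
\end{lemma}
\begin{proof}
Fix $k$, the levels $z$ and a sample $y$. Let $f(\tau)\triangleq\prod_tq_{y_t}\leq1$. Since $\log q_i=-\tau z_i-\log Z$,
\[
\tau\frac{f'(\tau)}{f(\tau)}=n\tau\sum_iq_iz_i-\tau\sum_tz_{y_t}=nH(q)-\Lambda_q(y)
\]
Integration by parts gives $\int_0^\infty\tau f'(\tau)e^{-\tau}\dd\tau=\int_0^\infty(\tau-1)f(\tau)e^{-\tau}\dd\tau$. Hence $nH(q)-\Lambda_q(Y)$ and $\tau-1$ have the same conditional mean given $(k,z,Y)$. They are integrable under $\Pi$, so the same holds given $\phi(Y)$.
\end{proof}
Let $P_p$ be the law of the pattern under $p$, and $Q$ its law under $\Pi$. The next lemma rounds probabilities to about $n^{1/3}$ values, as is done in the study of pattern redundancy~\cite{ado}.
\begin{lemma}
\label{lem:mass}
There is an absolute constant $C_1$ such that $\sum_\phi P_p(\phi)^2/Q(\phi)\leq\exp(C_1M^{3/4})$ for every $p$ on $K$ symbols.
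\end{lemma}
\begin{proof}
Let $\delta\triangleq n^{-1/3}$ and $J\triangleq\lceil\log(nK)/\delta\rceil$. Let $z_i\triangleq\min(J,\lfloor\log(1/p_i)/\delta\rfloor)$, with $z_i=J$ if $p_i=0$. For $\tau\in[\delta-\delta/J,\delta]$, the weights $w_i\triangleq e^{-\tau z_i}$ satisfy $w_i\geq p_i$. Moreover, $w_i\leq e^{2\delta}p_i$ if $z_i<J$, and $w_i\leq e/(nK)$ if $z_i=J$. In particular, $Z=\sum_iw_i\leq C$. For $q=w/Z$,
\[
\sum_i\frac{p_i^2}{q_i}=Z(2-Z)+Z\sum_i\frac{(w_i-p_i)^2}{w_i}\leq1+Z\Big(4\delta^2Z+\frac en\Big)\leq1+C\delta^2
\]
The corresponding sum for samples of size $n$ is the $n$-th power of this one. By Cauchy--Schwarz, grouping samples into patterns cannot increase it. Hence $\sum_\phi P_p(\phi)^2/P_q(\phi)\leq\exp(Cn^{1/3})$. Permuting the coordinates of $q$ does not change $P_q$.

Let $\mathcal A$ be the event that the prior draws $k=K$, the value $J$ above, a spacing in the interval above, and some permutation of $z$. Given $k=K$ and $J$, the vector counting the symbols on each level is uniform over its $\binom{K+J}J\leq(K+1)^J$ values. Hence
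\[
\Pi(\mathcal A)\geq\gamma(K)\,2^{-J}(K+1)^{-J}\frac\delta{eJ}\geq\exp\big(-K^{3/4}-Cn^{1/3}\log^2n\big)
\]
Since $Q(\phi)\geq\Pi(\mathcal A)\E_\Pi[P_q(\phi)\mid\mathcal A]$, convexity of $1/y$ bounds the required sum by $\exp(Cn^{1/3})/\Pi(\mathcal A)$. Finally, $n^{1/3}\log^2n\leq M^{3/4}$.
\end{proof}
We now construct a statistic which predicts $\Lambda_q$ from the pattern alone, for all $q$ at once. It combines an identity of Grassberger~\cite{grassberger} with the polynomial approximation method of~\cite{wy,jvhw}. We need the following result (Theorems~7.2.1 and~2.1.1 in~\cite{dt}). If $\Psi$ is continuous on $[0,1]$ and twice continuously differentiable on $(0,1)$, then for each $d\geq3$ some polynomial $P$ of degree at most $d$ satisfies
\begin{equation}
\label{eqn:dt}
\sup_{[0,1]}|\Psi-P|\leq\frac C{d^2}\sup_{0<y<1}y(1-y)|\Psi''(y)|
\end{equation}
\begin{lemma}
\label{lem:approx}
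Let $\Delta(N,\lambda)\triangleq N\log(N/\lambda)-N+\lambda$. There is a function $g$ on the nonnegative integers, depending only on $n$, such that $g(0)=0$, $|g|\leq Cn^{1/100}$, and
\[
|\E[\Delta(N,\lambda)-g(N)]|\leq\frac C{\log n}\hspace{1cm}\text{for all }\lambda>0\text{ and }N\sim\mathbf{Poisson}(\lambda)
\]
\end{lemma}
\begin{proof}
Let $E_1(\lambda)\triangleq\int_\lambda^\infty e^{-v}\dd v/v$. From $\psi(N+1)=\psi(1)+\int_0^1\frac{1-(1-v)^N}v\dd v$ we get
\[
\E\psi(N+1)=\psi(1)+\int_0^1\frac{1-e^{-\lambda v}}v\dd v=\log\lambda+E_1(\lambda)
\]
Give $N\psi(N)$ and $Nr(N)$ the value $0$ at $N=0$. Then $\E[N\psi(N)]=\lambda\E\psi(N+1)$, hence
\[
\E\Delta(N,\lambda)=\E[Nr(N)]+f(\lambda)\hspace{1cm}\text{where}\hspace{1cm}f(\lambda)\triangleq\lambda E_1(\lambda)
\]
Here $0\leq Nr(N)\leq1$ and $0\leq f(\lambda)\leq e^{-\lambda}$. Since $f'=E_1-e^{-\lambda}$ and $f''=e^{-\lambda}(1-1/\lambda)$, we have $\lambda(|f'|+|f''|)\leq2(1+\lambda)e^{-\lambda}$.

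Let $d\triangleq\max(3,\lfloor\log n/200\rfloor)$, and define $\Psi(y)\triangleq f(\lambda)$ for $y=e^{-\lambda/d}$. It extends continuously by $\Psi(0)=\Psi(1)=0$, and
\[
y(1-y)|\Psi''(y)|=(e^{\lambda/d}-1)\,|d^2f''+df'|\leq2d(1+\lambda)e^{-\lambda+\lambda/d}\leq Cd
\]
By~(\ref{eqn:dt}), some polynomial $P(y)=\sum_{l\leq d}c_ly^l$ is within $C/d$ of $\Psi$. It is bounded on $[0,1]$, so its coefficients in the Chebyshev basis $T_j(2y-1)$ are bounded. The absolute values of the coefficients of $T_j(2y-1)$ sum to $T_j(3)\leq6^j$. Hence $\sum_l|c_l|\leq C6^d\leq Cn^{1/100}$. With the convention $0^0=1$, define
\[
g(N)\triangleq Nr(N)+\sum_{l\leq d}c_l\big((1-l/d)^N-1\big)
\]
Since $\E(1-l/d)^N=y^l$, we get $\E[\Delta-g]=\Psi(y)-P(y)+P(1)$, and $|P(1)|\leq C/d$.
\end{proof}
Define $T\triangleq nH(\ph)+\sum_ig(N_i)$. Because $g(0)=0$, this statistic depends only on the pattern, and $|T|\leq Cn^2$.
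\begin{lemma}
\label{lem:concentration}
Let $M'\geq n^{4/9}$, and let $Y$ be a sample from a fixed distribution $q$ on at most $M'$ symbols. For an absolute constant $C_2$,
\[
\mathbb P\Big(|\Lambda_q(Y)-T(Y)|>\frac{C_2M'}{\log n}\Big)\leq C\sqrt n\exp\big(-c(M')^{9/10}\big)
\]
\end{lemma}
\begin{proof}
Discard the symbols of probability zero. Since $\sum_iN_i=n$, we have $\Lambda_q-T=\sum_i(\Delta(N_i,nq_i)-g(N_i))$. Consider this sum first for independent Poisson counts with means $nq_i$. By Lemma~\ref{lem:approx}, its expectation has absolute value at most $CM'/\log n$.

Chernoff's bound gives $\mathbb P(\Delta>t)\leq2e^{-t}$, so each centred term has subexponential norm at most $Cn^{1/100}$. By Bernstein's inequality, a deviation of $M'/\log n$ from the expectation has probability at most
\[
2\exp\Big(-\frac{cM'}{n^{1/50}\log^2n}\Big)\leq2\exp\big(-c(M')^{9/10}\big)
\]
where we used $(M')^{1/10}\geq n^{2/45}$. Multinomial counts are obtained by conditioning on $\sum_iN_i=n$, an event of probability at least $1/(e\sqrt n)$.
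\end{proof}
\begin{lemma}
\label{lem:ladder}
For every $p$ on $K$ symbols,
\begin{equation}
\label{eqn:linear}
\Big\|\Hlad(X)-\frac1n\Lambda_p(X)\Big\|_2\leq C\Big(\frac K{n\log n}+\frac{\log^2n}{n^{5/9}}\Big)
\end{equation}
Consequently, $R(\Hlad)\leq C\big(\frac K{n\log K}+\frac{\log K}{\sqrt n}\big)$.
\end{lemma}
\begin{proof}
A draw $Y_1$ from a distribution $q$ on $k$ symbols satisfies
\begin{equation}
\label{eqn:tail}
\mathbb P(-\log q_{Y_1}>\log k+t)\leq e^{-t}
\end{equation}
Let $\Xi\triangleq\Lambda_q(Y)+\tau-1-T(Y)$. By~(\ref{eqn:tail}) and $|T|\leq Cn^2$, we have $\E_\Pi\Xi^8\leq Cn^{16}$. By Lemma~\ref{lem:identity}, $n\Hlad-T=\E_\Pi[\Xi\mid\phi]$.

For a constant $B\geq1$, let $\mathcal B$ be the event that at least one of the following conditions fails:
\[
k\leq BM\hspace{1.5cm}\tau\leq BM^{3/4}\hspace{1.5cm}|\Lambda_q(Y)-T(Y)|\leq\frac{C_2BM}{\log n}
\]
We use the tails of the prior and Lemma~\ref{lem:concentration} with $M'=BM$. Since $n\leq M^{9/4}$, a large enough absolute constant $B$ gives
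\[
\Pi(\mathcal B)\leq Ce^{-(BM)^{3/4}/2}+e^{-BM^{3/4}}+C\sqrt n\,e^{-cM^{9/10}}\leq Ce^{-(2C_1+4)M^{3/4}}
\]
Outside $\mathcal B$ we have $|\Xi|\leq CM/\log n$, because $M^{1/4}\geq c\log n$. Hence $|n\Hlad-T|\leq CM/\log n+U(\phi)$, where $U(\phi)\triangleq\E_\Pi[|\Xi|\mathbf 1_{\mathcal B}\mid\phi]$. By Cauchy--Schwarz, Jensen's inequality and Lemma~\ref{lem:mass},
\[
\sum_\phi P_pU^2\leq\Big(\sum_\phi\frac{P_p^2}Q\Big)^{1/2}\Big(\sum_\phi QU^4\Big)^{1/2}
\leq e^{C_1M^{3/4}/2}\,(\E_\Pi\Xi^8)^{1/4}\,\Pi(\mathcal B)^{1/4}\leq Cn^4e^{-M^{3/4}}\leq C
\]
Thus $\|n\Hlad(X)-T(X)\|_2\leq CM/\log n$.

Now apply Lemma~\ref{lem:concentration} to $p$ with $M'=M$. By~(\ref{eqn:tail}), $\E(\Lambda_p-T)^4\leq Cn^8$, so the exceptional event contributes at most $C$ to the second moment. Thus $\|\Lambda_p(X)-T(X)\|_2\leq CM/\log n$ as well, and~(\ref{eqn:linear}) follows.

Finally, $\Lambda_p(X)/n$ has mean $H(p)$ and variance $V(p)/n$, where $V(p)\triangleq\mathrm{Var}(\log p_{X_1})\leq C\log^2K$ by~(\ref{eqn:tail}). The bound on the risk follows from $\log n\geq\frac12\log K$ and $n^{-5/9}\log^2n\leq Cn^{-1/2}$.
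\end{proof}

\section{Characterisation of the estimator}
The ladder estimator also has the optimality properties of classical statistics.
\begin{theorem}
\label{thm:classical}
For each fixed $p$ with finite support, $\sqrt n(\Hlad-H(p))$ converges in law to $\mathcal N(0,V(p))$, the limit law of the maximum likelihood estimator. If $K$ is known and the prior is modified by setting $k=K$, then the posterior mean still satisfies Lemma~\ref{lem:ladder}, and it is admissible for the squared error.
\end{theorem}
\begin{proof}
For fixed $K$, the right-hand side of~(\ref{eqn:linear}) is $o(n^{-1/2})$, and the central limit theorem applies to $\Lambda_p(X)$.

The proof of Lemma~\ref{lem:ladder} needs only three facts about the law of $k$: the bound $\gamma(K)\geq c\exp(-K^{3/4})$, the tail bound beyond $BM\geq K$, and $\E_\Pi\log^8k\leq Cn^8$. All three hold when $k=K$. The prior is then exchangeable on the given alphabet, so conditioning on the sample or on its pattern gives the same mean of $H(q)$. Every sample has positive marginal probability. The Bayes estimator is therefore unique, hence admissible.
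\end{proof}

\section{Numerical computation}
We count arithmetic operations, comparisons, exponentials and logarithms of real numbers at unit cost. The polynomial below has high degree, and we make no claim about practical running time.
\begin{theorem}
\label{thm:compute}
Given any sample $x$ and $\epsilon\in(0,1)$, a randomised algorithm returns $\Hlad(x)$ within $\epsilon$, with probability at least $1-\epsilon$, in time polynomial in $n$ and $1/\epsilon$.
\end{theorem}
The proof has two steps. We first make the likelihood factorise over the symbols, then express the remaining integrals as volumes.

\subsection{Reduction to a finite mixture}
Number the observed symbols $1,\dots,D$, and set $N_i=0$ for $i>D$. By exchangeability, $\Hlad(x)$ is the mean of $H(q)$ under the prior reweighted by
\[
\mathcal L\triangleq\frac{k!}{(k-D)!}\,Z^{-n}\prod_{i\leq k}e^{-\tau z_iN_i}\hspace{1cm}(\mathcal L\triangleq0\text{ if }k<D)
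\]
With probability at least $\gamma(n)/(n+1)$, the prior produces the uniform distribution on $n$ symbols. Every pattern therefore has $Q(\phi)\geq n^{-n}\gamma(n)/(n+1)\geq e^{-Cn^2}$.

Let $B\triangleq\lceil C_3(n/\epsilon)^3\rceil$, for a large constant $C_3$. The event $\max(k,J,\tau)>B$ has prior probability at most $C\exp(-B^{3/4}/4)$, and by Cauchy--Schwarz the same bound holds for the prior expectation of $\log k$ on that event. Passing to the posterior multiplies these bounds by at most $e^{Cn^2}$. Hence restricting to $k,J,\tau\leq B$ changes the posterior mean by at most $\epsilon/4$. From now on, $0\leq H(q)\leq\log B$ and $|\log Z|\leq B^2$.

Let $\eta\triangleq B^{-5}$. For fixed $k,J,z$, the function $\log(e^{-\tau}\mathcal L)$ is $(nB+1)$-Lipschitz in $\tau$, and $|\mathrm{d}H(q)/\mathrm{d}\tau|=\tau\mathrm{Var}_q(z)\leq B^3$. Replacing the integral over $\tau$ by a sum with step $\eta$ thus changes the weights by factors $1+O(B^{-3})$, and the entropy by at most $B^{-2}$.

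We remove the normalisation by the usual auxiliary variable (see, e.g.,~\cite{jlp}):
\[
Z^{-n}=\frac1{\Gamma(n)}\int_{\mathbb R}\exp(nv-e^vZ)\dd v
\]
Once normalised, the integrand is the density of $\log W-\log Z$, where $W$ has the Gamma distribution with shape $n$ and rate $1$. This density is unimodal and bounded by $\sqrt n$, and $\mathbb P(|\log W|>t)\leq(n+1)e^{-t}$. The sum with step $\eta$ over $|v|\leq3B^2$ therefore has relative error at most $2\eta\sqrt n+(n+1)e^{-B^2}$, uniformly in $Z$. Together, the two discretisations change the mean by $O(B^{-2}\log B)$, which is at most $\epsilon/4$ for $C_3$ large.

We are left with polynomially many cells $\omega=(k,J,\tau,v)$ with $k\geq D$. The joint density of $(\omega,G,z)$, in the coordinates $G_1,\dots,G_J$, is proportional to
\[
b_\omega\prod_{i\leq k}G_{z_i}a_{iz_i}
\hspace{.8cm}\text{where}\hspace{.8cm}
a_{ij}\triangleq\exp(-\tau jN_i-e^{v-\tau j})
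\hspace{.8cm}
b_\omega\triangleq\frac{k!\,J!}{(k-D)!\,2^J}\exp(nv-\tau-k^{3/4})
\]
We rescale each vector $a_i$ to have largest entry $1$, and absorb the factors into $b_\omega$.

\subsection{Approximate computation of $\Hlad$}
Summing over $z$ leaves $b_\omega\prod_i\inner{a_i}{G}$. This is a product of linear forms, of the kind sampled in~\cite{kv}. Its integral is $b_\omega$ times the volume of the polytope
\[
\mathcal P_\omega\triangleq\Big\{(G_1,\dots,G_J,y_1,\dots,y_k)\;\Big|\;G\geq0,\;\;\forall i\;\;0\leq y_i\leq\inner{a_i}{G}\Big\}
\hspace{.8cm}\text{where}\hspace{.8cm}G_0\triangleq1-\sum_{j\geq1}G_j
\]
The polytope lies in the unit cube. It contains the ball of radius $\frac1{2(J+1)^2}$ around the point $G_j=\frac1{J+1}$, $y_i=\frac1{2(J+1)}$.

We use the following result~\cite{dfk,kls}. Suppose a convex body is given by a membership test, an inner ball and an outer ball. Then its volume can be estimated within a factor $1\pm\epsilon'$ with probability at least $1-\epsilon'$, and a point can be drawn within total variation $\epsilon'$ of the uniform law. The time is polynomial in the dimension, the ratio of the radii and $1/\epsilon'$.

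Take $\epsilon'$ to be a sufficiently small inverse power of $B$, and estimate the volumes of all the $\mathcal P_\omega$. Then repeat the following steps independently:
\begin{itemize}
\item Draw $\omega$ with probability proportional to $b_\omega$ times its estimated volume.
\item Draw a nearly uniform point of $\mathcal P_\omega$ and keep its component $G$.
\item Draw each $z_i$ with probabilities proportional to $(G_ja_{ij})_{j=0,\dots,J}$, and evaluate $H(q)$.
\end{itemize}
With probability at least $1-\epsilon/2$, all the volume estimates are accurate. Each repetition is then within total variation $O(\epsilon')$ of the required law, which biases $H(q)$ by at most $\epsilon/4$. By Hoeffding's inequality, the average of $C\epsilon^{-2}\log^2B\log(4/\epsilon)$ repetitions is within $\epsilon/4$ of its mean with probability at least $1-\epsilon/2$. Adding the four errors proves Theorem~\ref{thm:compute}.

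The output and $\Hlad(x)$ both lie in $[0,1+\log B]$. With $\epsilon=n^{-2}$, the computation thus adds $O(\log n/n)$ to the risk, and the rate in Theorem~\ref{thm:main}(iii) is preserved.

\end{document}
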